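\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\Jac}{Jac}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\CCdim}{CCdim}
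\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\pred}{pred}

\title{Tight Convex Calibration Dimension Bounds for the Multi-Label
Jaccard Measure under Low Noise and Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convex surrogate that is exactly calibrated for the Jaccard loss on $s$
labels needs $\Theta(2^s)$ prediction coordinates \citep{zhang2026jaccard}.
The proof uses a conditional distribution under which every prediction has
expected score close to zero. We determine the dimension when good predictions
exist. For every fixed $0<\kappa<1$, exact calibration on the distributions
with Bayes score at least $\kappa$ requires, and can be achieved in, dimension
\[
  \Theta\bigl(2^{(1-\kappa^2)s}\bigr).
\]
The obstruction is therefore exponential at every fixed noise level, and
polynomial dimension is possible exactly when $1-\kappa=O((\log s)/s)$.

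The upper bound rests on an extremal theorem: a distribution with Bayes score
$v$ has $O(2^{(1-v^2)s})$ reports of regret at most $s^{-2}$. A random
polyhedral surrogate turns this count into a dimension bound with a linear
regret transfer. Square-loss surrogates, in contrast, still need
$(1-o(1))2^s$ coordinates.

For outcomes with at most $k$ labels, we show that the dimension lies between
$\sum_{j\le k}\binom{s-1}{j}$ and $\sum_{j\le k}\binom{s}{j}-1$. The case
$k=s$ is the earlier theorem. Under both restrictions, with $\kappa$ fixed,
polynomial dimension is possible exactly when $k=O(\log s)$.
\end{abstract}

\section{Introduction}

The Jaccard score, also called intersection over union, is a common measure of
quality for a predicted label set or segmentation mask. Learning algorithms
usually replace it by a convex surrogate on $\R^d$ and convert the learned
vector into a set with a link function. The convex calibration dimension is
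the least $d$ for which this procedure can always recover a Bayes-optimal
prediction \citep{ramaswamy2016ccdim}. For the instance-wise Jaccard loss $L$
on $s$ labels, \citet[Theorem~5.2]{zhang2026jaccard} proved
\begin{equation}\label{eq:known}
  2^{s-1}\le\CCdim(L)\le2^s-1.
\end{equation}

The lower bound in \eqref{eq:known} comes from a very noisy conditional
distribution, whose best expected score is $O(s^{-1/2})$. It says nothing
about a task in which every instance admits a prediction with expected score
$0.9$. The distinction can be decisive. For the $n$-class zero-one loss, a
low-noise assumption reduces the dimension from $n-1$ to $O(\log n)$
\citep{agarwal2015property,nueve2024trading}. This paper determines how much
low noise, and sparsity of the label sets, can help for the Jaccard loss.

We make three contributions. First, let $\cP_\kappa$ be the class of
conditional distributions with Bayes score at least $\kappa$, and require
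calibration only on this class. Our main result, Theorem~\ref{thm:main}, is
that for all $s\ge1$ and $0<\kappa\le1$,
\[
  2^{\lfloor(1-\kappa^2)s\rfloor}-1
  \le\CCdim(L;\cP_\kappa)
  \le c_1\bigl(2^{(1-\kappa^2)s}+s^{11}\bigr),
\]
where $c_1$ is an absolute constant. Taking $\kappa=s^{-1/2}$ recovers the
order $2^s$ in \eqref{eq:known}. At $\kappa=0.9$ the dimension is
$\Theta(2^{0.19s})$. The lower bound holds under a much weaker calibration
requirement than \eqref{eq:known}, and the upper bound is exponentially smaller
than the rank of the loss matrix.

Second, we identify the quantity responsible for the exponent. Every
distribution with Bayes score $v$ has $O(2^{(1-v^2)s})$ optimal or nearly
optimal reports, and this is best possible up to the constant
(Theorem~\ref{thm:count}). Which reports these are depends on the unknown
distribution. Nevertheless, a single polyhedral surrogate handles all the
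possibilities, in dimension linear in their number plus a polynomial in $s$
(Theorem~\ref{thm:compress}). Regressing a feature vector with the square loss
cannot achieve this saving (Proposition~\ref{prop:square}).

Third, we treat the class $\cS_k$ of distributions whose outcomes have at most
$k$ labels. Writing $\binom n{\le k}=\sum_{j=0}^k\binom nj$, we prove
\[
  \binom{s-1}{\le k}\le\CCdim(L;\cS_k)\le\binom s{\le k}-1
  \qquad(1\le k\le s).
\]
This is \eqref{eq:known} when $k=s$, and it is asymptotically exact when
$k=o(s)$. For fixed $0<\kappa<1$ and $k=\Theta(\log s)$, neither $\cP_\kappa$
nor $\cS_k$ admits polynomial dimension, but their intersection does.

\section{Setup and calibration background}

We follow the notation of \citet{zhang2026jaccard}. Put $[s]=\{1,\ldots,s\}$,
$\cY=2^{[s]}$ and $N=2^s$. The score of a report $B\in\cY$ on an outcome
$A\in\cY$ is
\[
  \Jac(A,B)=\frac{|A\cap B|}{|A\cup B|},
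  \qquad\text{with }\Jac(\varnothing,\varnothing)=1.
\]
The score and loss matrices have entries $S_{A,B}=\Jac(A,B)$ and
$L_{A,B}=1-S_{A,B}$. Families of sets used as subscripts select submatrices.
We write $\chi_B$ for the incidence vector of $B$ and $\delta_B$ for the point
mass at $B$.

For $z\in\R^{\cY}$ let $f_z(B)=\sum_Az_A\Jac(A,B)$. For $p$ in the simplex
$\Delta_N$ of distributions on $\cY$, the Bayes score, the regret, and the
family of $\eps$-optimal reports are
\[
  v(p)=\max_Bf_p(B),\qquad
  r_p(B)=v(p)-f_p(B),\qquad
  \opt_\eps(p)=\{B:r_p(B)\le\eps\}.
\]
We abbreviate $\opt_0(p)$ to $\opt(p)$.

A $d$-dimensional convex surrogate consists of a nonempty convex set
$\cC\subseteq\R^d$ and convex functions $\psi_A:\cC\to\R_+$, one for each
outcome. A link is a map $\pred:\cC\to\cY$. The surrogate regret is
$r_\psi(p,u)=p^\top\psi(u)-\inf_{u'\in\cC}p^\top\psi(u')$, and the pair
$(\psi,\pred)$ is \emph{calibrated at $p$} if
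\[
  \inf\{r_\psi(p,u):u\in\cC,\ \pred(u)\notin\opt(p)\}>0.
\]
Calibration at every member of a class $\cP\subseteq\Delta_N$ is the
$(L,\cP)$-calibration of \citet[Definition~1]{ramaswamy2016ccdim}. Let
$\CCdim(L;\cP)$ be the least dimension of such a pair, so that
$\CCdim(L)=\CCdim(L;\Delta_N)$. Our two classes are
\[
  \cP_\kappa=\{p\in\Delta_N:v(p)\ge\kappa\},
  \qquad
  \cS_k=\{p\in\Delta_N:p_A=0\text{ whenever }|A|>k\}.
\]
In a learning problem these are conditions on the label distribution at each
instance, not on its average over instances. Reports are never restricted.

We use three earlier results.
\begin{enumerate}
\item[(R1)] The matrix $S$ is positive definite. Indeed, it is the direct sum
of the scalar $1$ and its block on the nonempty sets, and that block is
positive definite (\citealp{bouchard2013positive};
\citealp[Lemma~4.1]{zhang2026jaccard}).
\item[(R2)] For $0<\delta<1$ there is a map $\Phi:\cY\to\R^{d_0}$, with
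$d_0=O(s/\delta^2)$, such that
$|\Jac(A,B)-\langle\Phi(A),\Phi(B)\rangle|\le\delta$ for all $A,B$. This is the
signed MinHash map of \citet[proof of Corollary~6.4]{zhang2026jaccard}.
\item[(R3)] An $n\times d$ matrix of independent standard Gaussian variables,
with $n\le d$, has least singular value at least $\sqrt d-\sqrt n-t$ with
probability at least $1-e^{-t^2/2}$, for every $t>0$
\citep[Theorem~II.13]{davidson2001local}.
\end{enumerate}

\section{Related work}

\paragraph{Prediction dimension.}
\citet{ramaswamy2016ccdim} bound the convex calibration dimension above by the
affine dimension of the loss and below by a feasible-subspace argument. See
\citet{finocchiaro2021unifying} for a formulation in terms of flats.
Lemma~\ref{lem:local} is a local version of their lower bound. We include a
proof because our surrogates need not be calibrated on the whole simplex.

The closest work is \citet{zhang2026jaccard}, whose witness has one core label
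and factorial weights. Both of our witnesses extend that construction. A core
containing a constant fraction of the labels was used for the $F_1$ loss by
\citet{zhang2026f1}. The MinHash surrogates of \citet{zhang2026jaccard}, based
on \citet{broder1997resemblance}, have polynomial dimension but allow a
positive regret floor. We use their features as one part of an exactly
calibrated surrogate.

\paragraph{Calibration under low noise.}
For the zero-one loss, \citet{agarwal2015property} construct surrogates of
logarithmic dimension under a low-noise condition, and
\citet{nueve2024trading} study the tradeoff between noise and dimension for
square losses on polytope embeddings. There, low noise means that one outcome
has large probability, which is a lower bound on the Bayes score. The class
$\cP_\kappa$ imposes the corresponding condition for Jaccard. We know of no
earlier dimension bounds specific to $\cP_\kappa$ or $\cS_k$ for this loss.
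Proposition~\ref{prop:square} follows the approach of
\citet{agarwal2015property} to calibrated linear properties.

\paragraph{Jaccard medians.}
Maximizing $f_p$ is the Jaccard median problem, whose computational complexity
was studied by \citet{chierichetti2010median}. Theorem~\ref{thm:count} bounds
the number of solutions. Its proof borrows two general ideas: partitioning the
cube according to an approximate gradient, as in nonlinear large deviations
\citep{chatterjee2016nonlinear}, and the sphere-packing bound of
\citet{hamming1950error}.

\paragraph{Polyhedral surrogates.}
Representing reports by points and extending the loss to a polyhedral function
is the subject of the embedding framework of \citet{finocchiaro2024embedding}.
To analyze our random embedding, we interpolate exactly on a small set of
reports and bound the interpolant on the others. This is the dual-certificate
method of compressed sensing \citep{candes2005decoding}.

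\section{The number of near-optimal reports}

Fix $p\in\Delta_N$. For a nonempty report $B$ and a label $j$, define
\begin{equation}\label{eq:gradient}
  \gamma_j(A,B)
  =\frac{\one\{j\in A\}-\Jac(A,B)\one\{j\notin A\}}{|A\cup B|},
  \qquad
  g_j(B)=\E_{A\sim p}\,\gamma_j(A,B).
\end{equation}
Thus $g_j(B)$ is the derivative of the expected score when the membership of
$j$ in $B$ is allowed to be fractional. The following inequality is the source
of the exponent $1-\kappa^2$. It says that if a near-optimal report has a high
score, then few of its derivatives can be close to zero.

\begin{lemma}[Score versus undecided labels]\label{lem:key}
Let $\eps\ge0$, let $B\in\opt_\eps(p)$ be nonempty, let $F\subseteq[s]$, and put
$W=\sum_{j\in F}|g_j(B)|$. Then
\[
  f_p(B)^2\le1-\frac{|F|}{|B\cup F|}+2W+2\frac{|F|^2}{|B|^2}(W+\eps).
\]
\end{lemma}

\noindent
Appendix~\ref{app:key} contains the proof. It compares $B$ with the report
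obtained by randomly permuting the labels of $F$, and then uses an algebraic
identity for the derivatives.

\begin{theorem}[Counting near-optimal reports]\label{thm:count}
There is an absolute constant $c_0$ such that, for all $s\ge1$ and
$p\in\Delta_N$,
\[
  |\opt_{1/s^2}(p)|\le c_0\,2^{(1-v(p)^2)s}.
\]
\end{theorem}

\noindent\emph{Proof sketch.}
After discarding very small reports, split the near-optimal reports into a
bounded number of cells on which the derivatives are nearly constant. Let $F$
be the set of labels that vary within a cell, and write the size of the cell as
$2^{|F|-t}$. If two near-optimal reports disagree on $j$, their $j$th
derivatives have essentially opposite signs. Both derivatives are therefore
small when the reports are close. A packing argument finds a member of the cell
that has a close neighbor across almost every label of $F$. For this member,
Lemma~\ref{lem:key} gives $|F|\le(1-v(p)^2)s+t+O(1)$, which bounds the size of
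the cell. See Appendix~\ref{app:count} for the complete argument.

\section{Calibration dimension under low noise}

The lower bound needs a local obstruction to calibration and a distribution
that combines many ties with a high score.

\begin{lemma}[Local rank bound]\label{lem:local}
Let $p\in\Delta_N$ have support $\cU$. If $\cP$ contains all distributions on
$\cU$ that are sufficiently close to $p$, then
\[
  \CCdim(L;\cP)\ge\rank\bigl(S_{\cU,\opt(p)}\bigr)-1.
\]
\end{lemma}

\begin{lemma}[Balancing with a large core]\label{lem:balance}
Let $1\le m<s$, and define $w_0=1$ and $w_{t+1}=mw_t/(m+t)$ for $t\ge0$. Let
$p$ be the distribution on $\cU=\{A\in\cY:[m]\subseteq A\}$ with $p_A$
proportional to $w_{|A|-m}$. Then
\[
  \cU\subseteq\opt(p)
  \qquad\text{and}\qquad
  v(p)>\sqrt{m/s}.
\]
\end{lemma}

\noindent
Both lemmas are proved in Appendix~\ref{app:lower}. For $m=1$ the weights are
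the factorial weights of \citet[Lemma~5.1]{zhang2026jaccard}. Since
$|\cU|=2^{s-m}>2^{(1-v(p)^2)s}$, Lemma~\ref{lem:balance} also shows that
Theorem~\ref{thm:count} is tight up to its constant.

The upper bound uses a construction that applies to any class with few
near-optimal reports.

\begin{theorem}[From counting to calibration]\label{thm:compress}
Let $\cP\subseteq\Delta_N$ be nonempty, and suppose that
$|\opt_{1/s^2}(p)|\le\nu$ for every $p\in\cP$. There are a convex polyhedral
surrogate $\psi$, with coordinates in $[0,1]$ and dimension
$d\le8\nu+O(s^{11})$, and a link such that
\begin{equation}\label{eq:transfer}
  r_p(\pred(u))\le2(d+1)\,r_\psi(p,u)
  \qquad\text{for all }p\in\cP,\ u\in\cC.
\end{equation}
In particular, the pair is calibrated at every $p\in\cP$. The implied constant
is absolute.
\end{theorem}

\noindent\emph{Proof sketch.}
Represent each report by $z_B=(\Phi(B),\xi_B)$, where $\Phi$ comes from (R2)
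and the $\xi_B$ are independent Gaussian vectors. Let $\psi_A$ be the convex
envelope of the values $L_{A,B}$ at the points $z_B$. The MinHash coordinates
approximate every row of $L$ by an affine function. For each $p\in\cP$, the
Gaussian coordinates remove the error on the near-optimal reports while keeping
it small on the others. The error at $B$ is then at most $r_p(B)/4$, which
suffices for \eqref{eq:transfer}. The details are in
Appendix~\ref{app:compress}.

\begin{theorem}[Low-noise CC-dimension bounds]\label{thm:main}
There is an absolute constant $c_1$ such that, for all $s\ge1$ and
$0<\kappa\le1$,
\begin{equation}\label{eq:main}
  2^{\lfloor(1-\kappa^2)s\rfloor}-1
  \le\CCdim(L;\cP_\kappa)
  \le c_1\bigl(2^{(1-\kappa^2)s}+s^{11}\bigr).
\end{equation}
Hence $\CCdim(L;\cP_\kappa)=\Theta(2^{(1-\kappa^2)s})$ for each fixed
$0<\kappa<1$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:count} allows us to apply Theorem~\ref{thm:compress} to
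$\cP_\kappa$ with $\nu=c_02^{(1-\kappa^2)s}$. This gives the upper bound.

For the lower bound put $m=\lceil\kappa^2s\rceil$, so that
$s-m=\lfloor(1-\kappa^2)s\rfloor$. The claim is trivial if $m=s$. Otherwise
take $p$ and $\cU$ from Lemma~\ref{lem:balance}. Since $v(p)>\kappa$ and $v$ is
continuous, $\cP_\kappa$ contains a neighborhood of $p$ in $\Delta_N$. The
matrix $S_{\cU,\opt(p)}$ contains $S_{\cU,\cU}$, which has rank $2^{s-m}$ by
(R1). Lemma~\ref{lem:local} completes the proof.
\end{proof}

\begin{corollary}[Threshold for polynomial dimension]\label{cor:threshold}
For a sequence $\kappa_s\in(0,1]$, the dimension $\CCdim(L;\cP_{\kappa_s})$ is
bounded by a polynomial in $s$ if and only if $1-\kappa_s=O((\log s)/s)$.
\end{corollary}

\noindent
This is a consequence of \eqref{eq:main} and
$1-\kappa\le1-\kappa^2\le2(1-\kappa)$.

The upper bound in \eqref{eq:known} can be attained by estimating a conditional
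mean with the square loss. That method gains almost nothing from low noise.

\begin{proposition}[Square-loss surrogates]\label{prop:square}
Let $0<\kappa<1$ and $h=\lfloor1/(2-2\kappa)\rfloor$. Suppose that, for some
$\phi:\cY\to\R^d$ and some link, the surrogate
$\psi_A(u)=\|u-\phi(A)\|_2^2$ on $\R^d$ is calibrated at every
$p\in\cP_\kappa$. Then
\[
  d\ge2^s-1-\binom s{\le h}.
\]
\end{proposition}

\noindent
See Appendix~\ref{app:square} for the proof.

\begin{remark}[Scope of the upper bound]
The constants $c_0$ and $c_1$ obtained from our proof are very large, so the
upper bound is of asymptotic interest. It does not improve the constant in
\eqref{eq:known} for unrestricted distributions. It bounds the number of
prediction coordinates, and we make no claim that the surrogate or its link can
be evaluated efficiently.
\end{remark}

\section{Calibration dimension for sparse outcomes}

We now bound the number of labels in an outcome, at first without any
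assumption on the noise.

\begin{theorem}[Sparse CC-dimension bounds]\label{thm:sparse}
For all $1\le k\le s$,
\[
  \binom{s-1}{\le k}\le\CCdim(L;\cS_k)\le\binom s{\le k}-1.
\]
The lower bound is at least $\max\{1/2,\,1-k/s\}$ times the upper bound.
\end{theorem}

\noindent\emph{Proof sketch.}
We construct a distribution supported on all sets of size at most $k$ under
which the empty report and all reports containing label $1$ are optimal. After
a rescaling of the columns, the rows of $S$ with $1\le|A|\le k$ form a basis of
the multilinear polynomials of degree at most $k$ without constant term.
Fixing the first variable to one leaves a space of dimension
$\binom{s-1}{\le k}$. The empty set adds one to the rank, and
Lemma~\ref{lem:local} applies. Appendix~\ref{app:sparse} gives the full proof.

\medskip
Sparsity alone thus requires about $\binom sk$ coordinates when $k=o(s)$. Any
fixed positive lower bound on the Bayes score removes $k$ from the exponent
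of~$s$.

\begin{corollary}[Low noise and sparsity together]\label{cor:joint}
For all $1\le k\le s$ and $0<\kappa\le1$,
\[
  2^{\lfloor(1-\kappa^2)k\rfloor}-1
  \le\CCdim(L;\cP_\kappa\cap\cS_k)
  \le8\cdot2^{6k/\kappa^2}+O(s^{11}).
\]
For fixed $0<\kappa<1$, this dimension is polynomial in $s$ if and only if
$k=O(\log s)$.
\end{corollary}

\noindent
This is proved in Appendix~\ref{app:joint}.

\section{Conclusion}

For a fixed lower bound $0<\kappa<1$ on the Bayes score, exact Jaccard
calibration takes $\Theta(2^{(1-\kappa^2)s})$ coordinates. Up to a constant
factor, this is the largest number of reports that can be optimal
simultaneously at such a score. A bound $k$ on the size of the outcomes gives
dimension $\Theta(\binom s{\le k})$, and the two assumptions together allow
polynomial dimension for logarithmic $k$. We have not determined the best
exponent in Corollary~\ref{cor:joint} or the best additive polynomial term in
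Theorem~\ref{thm:main}.

\appendix

\section{Proofs for the counting results}

Throughout this appendix $p$ is fixed, $f=f_p$, $v=v(p)$, and $\E$ without a
subscript denotes expectation over $A\sim p$.

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

\begin{proof}
The claim is trivial for $F=\varnothing$, so assume that $F$ is nonempty. Put
$M=B\setminus F$ and
\[
  m=|M|,\quad x=|B\cap F|,\quad y=|F\setminus B|,\quad
  n=x+y,\quad b=m+x,\quad T=b+y.
\]
Let $\theta=\sqrt{m/T}$, so that $\theta^2=1-|F|/|B\cup F|$. For an outcome
$A$, put
\[
  i=|A\cap B\cap F|,\quad o=|A\cap(F\setminus B)|,\quad
  \ell=|M\setminus A|,\quad e=|A\setminus(B\cup F)|.
\]
With $U=|A\cup B|$ and $J=\Jac(A,B)$, we have
\begin{equation}\label{eq:counts}
  U=b+o+e,\qquad JU=m-\ell+i.
\end{equation}
The sums of $\gamma_j(A,B)$ over $j\in B\cap F$ and over $j\in F\setminus B$
are, respectively,
\[
  G_1=\frac{(1+J)i-Jx}{U},\qquad G_0=\frac{(1+J)o-Jy}{U}.
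\]
They satisfy $|\E G_1|+|\E G_0|\le W$.

\paragraph{Step 1: permute the labels of $F$.}
Let $B'=M\cup R$, where $R$ is a uniformly random $x$-element subset of $F$,
and put $D=(xo-yi)/n$. For fixed $A$,
\[
  \E_R|A\cap B'|=JU+D,\qquad \E_R|A\cup B'|=U-D\in(0,2U].
\]
Since $|B'|=b$, the score $\Jac(A,B')$ is the convex function
$t\mapsto t/(|A|+b-t)$ evaluated at $|A\cap B'|$. Jensen's inequality gives
\[
  \E_R\Jac(A,B')-J
  \ge\frac{(1+J)D}{U-D}
  =\frac{(1+J)D}{U}+\frac{(1+J)D^2}{U(U-D)}
  \ge\frac{xG_0-yG_1}{n}+\frac{D^2}{2U^2}.
\]
The left side has expectation at most $\eps$, because $B\in\opt_\eps(p)$. Hence
\begin{equation}\label{eq:discrepancy}
  \E\frac{D^2}{2U^2}\le W+\eps.
\end{equation}

\paragraph{Step 2: an identity for the derivatives.}
Put $\beta=b-\theta T$ and $V=b+\theta T$. Eliminating $i$ and $o$ by
\eqref{eq:counts} gives
\[
  UG_1=(1+J)(JU+\ell)-m-Jb,\qquad
  UG_0=(1+J)(U-e)-b-JT.
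\]
Since $m=\theta^2T$, it follows that
\begin{equation}\label{eq:id1}
  G_1-\theta G_0
  =(J-\theta)\Bigl(1+J-\frac\beta U\Bigr)+\frac{(1+J)(\ell+\theta e)}{U}.
\end{equation}
Also $x-\theta y=(1+\theta)\beta$ and $xb-ym=b^2-mT=\beta V$. A second use of
\eqref{eq:counts} therefore gives
\begin{equation}\label{eq:id2}
  y(J-\theta)U+nD+y\ell+xe
  =(x-\theta y)U+ym-xb
  =(1+\theta)\beta U-\beta V.
\end{equation}
Divide \eqref{eq:id2} by $UV$, solve for $\beta/U$, and substitute into
\eqref{eq:id1}. The result is
\begin{equation}\label{eq:id3}
\begin{aligned}
  G_1-\theta G_0
  &=\Lambda(J-\theta)+\Bigl(1+\frac yV\Bigr)(J-\theta)^2
    +(J-\theta)\frac{nD}{UV}\\
  &\quad+\frac\ell U\Bigl(1+J+(J-\theta)\frac yV\Bigr)
    +\frac eU\Bigl(\theta(1+J)+(J-\theta)\frac xV\Bigr),
\end{aligned}
\end{equation}
where
\[
  \Lambda=(1+\theta)\Bigl(1-\frac\beta V\Bigr)
  =\frac{2\theta(1+\theta)T}{V}\ge2\theta.
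\]
Note that $\Lambda$ does not depend on $A$.

\paragraph{Step 3: take expectations.}
The last two terms of \eqref{eq:id3} are nonnegative, because $\theta y\le V$
and $x\le V$. Since $V\ge b$, the term containing $D$ is at least
$-\frac12(J-\theta)^2-\frac{n^2}{b^2}\frac{D^2}{2U^2}$. Take expectations, and
apply \eqref{eq:discrepancy} and $\E(J-\theta)^2\ge(f(B)-\theta)^2$. We obtain
\[
  \Lambda\bigl(f(B)-\theta\bigr)+\tfrac12\bigl(f(B)-\theta\bigr)^2
  \le W+\frac{n^2}{b^2}(W+\eps).
\]
If $f(B)\le\theta$, the lemma is immediate. Otherwise the left side is at least
$\frac12(f(B)^2-\theta^2)$, because $\Lambda\ge\theta$, and the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:count}}\label{app:count}

We first record what near-optimality says about individual labels. Write
$\pi_j=\Pr(j\in A)$.

\begin{lemma}\label{lem:sign}
Let $\eps\ge0$ and let $B\in\opt_\eps(p)$ be nonempty. If $j\notin B$, then
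$g_j(B)\le\eps$. If $j\in B$, then $g_j(B)\ge-\eps$ and
$\pi_j\ge\frac12(f(B)^2-\eps|B|)$.
\end{lemma}

\begin{proof}
Write $U=|A\cup B|$ and $J=\Jac(A,B)$. Adding a label $j\notin B$ changes the
score by $1/U$ if $j\in A$, and by $-J/(U+1)\ge-J/U$ otherwise. Thus
$g_j(B)\le f(B\cup\{j\})-f(B)\le\eps$.

Let $j\in B$. If $|B|\ge2$, then $J-\Jac(A,B\setminus\{j\})$ equals $1/U$ for
$j\in A$ and $-J/(U-1)\le-J/U$ otherwise. Thus
$g_j(B)\ge f(B)-f(B\setminus\{j\})\ge-\eps$. If $B=\{j\}$, then $J=0$ whenever
$j\notin A$, so $g_j(B)\ge0$. Finally, $J\le|B|/U\le1$ gives
\[
  -\eps|B|\le|B|\,g_j(B)
  \le\pi_j-\E\bigl[J^2\one\{j\notin A\}\bigr]
  \le2\pi_j-f(B)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Let $\eps=s^{-2}$. By taking $c_0\ge2^{10}$, we may assume that $s\ge10$ and
that $\opt_\eps(p)$ contains a nonempty report. Fix the constants
\[
  K=4000,\qquad q=3K^2,\qquad\eta=2^{-q}.
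\]

\paragraph{Step 1: restrict to large reports.}
We find a set $\Omega\subseteq[s]$ of size $\sigma\ge1$ such that at most
$2^{(1-v^2)s}$ members of $\opt_\eps(p)$ lie outside
\[
  \cF=\{B\in\opt_\eps(p):B\subseteq\Omega,\ |B|\ge\sigma/40\}.
\]
If $v\le0.9$, take $\Omega=[s]$. The binary entropy of $1/40$ is less than
$0.17$, so there are at most $2^{0.17s}\le2^{(1-v^2)s}$ sets of size below
$s/40$.

If $v>0.9$, take $\Omega=\{j:\pi_j\ge1/3\}$. Let $B\in\opt_\eps(p)$ be
nonempty. Then $f(B)\ge0.89$ and $\eps|B|\le0.1$, so Lemma~\ref{lem:sign} gives
$B\subseteq\Omega$. By Markov's inequality, the event $\Jac(A,B)\ge1/2$ fails
with probability at most $0.22$. On this event $|A|\le2|B|$, and therefore
\[
  2|B|\ge\sum_{j\in\Omega}\Pr\bigl(j\in A,\ \Jac(A,B)\ge1/2\bigr)
  \ge\sigma(1/3-0.22)\ge\sigma/10.
\]
In this case only the empty report can belong to $\opt_\eps(p)\setminus\cF$.

\paragraph{Step 2: two estimates on $\cF$.}
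Let $B\in\cF$ and $F\subseteq\Omega$. We have $|B\cup F|\le\sigma$,
$|F|\le40|B|$, $f(B)^2\ge v^2-2\eps$ and $\sigma\eps\le1$. Lemma~\ref{lem:key}
therefore implies
\begin{equation}\label{eq:free}
  |F|\le(1-v^2)s+K\Bigl(1+\sigma\sum_{j\in F}|g_j(B)|\Bigr).
\end{equation}

For $B,C\in\cF$, let $\Delta_\cap=|A\cap B|-|A\cap C|$ and
$\Delta_\cup=|A\cup B|-|A\cup C|$, and define
\[
  \rho(B,C)=\E\bigl(|\Delta_\cap|+|\Delta_\cup|\bigr).
\]
Each label of $B\sd C$ affects just one of $\Delta_\cap$ and $\Delta_\cup$, so
$\rho(B,C)\le|B\sd C|$. Both unions have size at least $b_0=\sigma/40$. Hence
\[
  |\Jac(A,B)-\Jac(A,C)|\le\frac{|\Delta_\cap|+|\Delta_\cup|}{b_0},
  \qquad
  \Bigl|\frac1{|A\cup B|}-\frac1{|A\cup C|}\Bigr|\le\frac{|\Delta_\cup|}{b_0^2},
\]
and \eqref{eq:gradient} gives $|g_j(B)-g_j(C)|\le2\rho(B,C)/b_0^2$ for every
$j$. If $j\in B\sd C$, then by Lemma~\ref{lem:sign} one of $g_j(B),g_j(C)$ is
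at least $-\eps$ and the other is at most $\eps$. Since $\eps\le\sigma^{-2}$,
we conclude that
\begin{equation}\label{eq:flip}
  |g_j(B)|\le\frac K{\sigma^2}\bigl(\rho(B,C)+1\bigr)
  \qquad\text{for all }j\in B\sd C.
\end{equation}

\paragraph{Step 3: partition into boundedly many cells.}
Let $a,\bar a\in\R^\Omega$ be the incidence vectors of $A\cap\Omega$ and
$\Omega\setminus A$. The matrix $\Sigma=\E(aa^\top+\bar a\bar a^\top)$ is
positive semidefinite and has trace $\sigma$. Let $P$ be the orthogonal
projection onto the span of its eigenvectors with eigenvalue above
$\eta^2\sigma/4$. Then $\rank P\le4/\eta^2$. For $z=\chi_B-\chi_C$ we have
$\Delta_\cap=\langle a,z\rangle$, $\Delta_\cup=\langle\bar a,z\rangle$ and
$\|z\|_2^2\le\sigma$, so
\[
  \rho(B,C)^2\le2z^\top\Sigma z\le2\sigma\|Pz\|_2^2+\eta^2\sigma^2/2.
\]
The points $P\chi_B/\sqrt\sigma$ lie in a Euclidean unit ball of dimension at
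most $4/\eta^2$. Such a ball can be partitioned into at most $Q$ pieces of
diameter at most $\eta/2$, where $Q$ depends only on $\eta$. This partitions
$\cF$ into at most $Q$ cells, and $\rho(B,C)\le\eta\sigma$ whenever $B$ and $C$
lie in the same cell.

\paragraph{Step 4: packing within a cell.}
Let $\cG$ be a nonempty cell, and let $F$ be the set of labels that belong to
some but not all of its members. Write $|\cG|=2^{|F|-t}$ with $t\ge0$ real, and
put $k=\lfloor t/q\rfloor+1$. For $B\in\cG$, define
\[
  H(B)=\{j\in F:\text{no }C\in\cG\text{ has both }j\in B\sd C
       \text{ and }|B\sd C|\le2k\}.
\]
We claim that the sets $B\sd D$, for $B\in\cG$ and $D\subseteq H(B)$ with
$|D|=k$, are distinct. Suppose that $B\sd D=C\sd D'$ with $B\ne C$. Then
$B\sd C=D\sd D'$ is nonempty, has at most $2k$ elements, and is contained in
$H(B)\cup H(C)$. This contradicts the definition of $H$.

All these sets agree outside $F$, so
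$\sum_{B\in\cG}\binom{|H(B)|}{k}\le2^{|F|}$. Choose $B\in\cG$ with
$\binom{|H(B)|}{k}\le2^t$. Since $\binom hk\ge(h/k)^k$ for $h\ge k$, we have
\[
  |H(B)|\le k2^{t/k}\le k/\eta.
\]
For each $j\in F$ there is $C\in\cG$ with $j\in B\sd C$ and
$\rho(B,C)\le\eta\sigma$. For $j\in F\setminus H(B)$ we can choose it with
$\rho(B,C)\le2k$. Summing \eqref{eq:flip} over $F$ gives
\[
  \sigma\sum_{j\in F}|g_j(B)|
  \le\frac K\sigma\bigl((2k+1)|F|+\eta\sigma|H(B)|\bigr)
  \le K(3k+1).
\]
Now $3K^2k=qk\le t+3K^2$, so \eqref{eq:free} yields
$|F|\le(1-v^2)s+t+5K^2$. Thus $|\cG|\le2^{5K^2}2^{(1-v^2)s}$. Adding the cells
and the exceptions from Step~1, we obtain
\[
  |\opt_\eps(p)|\le\bigl(1+Q\,2^{5K^2}\bigr)2^{(1-v^2)s}.\qedhere
\]
\end{proof}

\section{Proofs for the low-noise lower bound}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:local}}

\begin{proof}
Let $(\psi,\pred)$ have dimension $d$ and be calibrated on $\cP$. Passing to
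the affine hull of $\cC$ does not increase $d$, so assume that $\cC$ has an
interior point. Set $\psi_A=+\infty$ outside $\cC$, and let
$R^*=\inf_{u\in\cC}p^\top\psi(u)$.

\paragraph{Step 1: a common minimizing sequence.}
For $y=(y_A)_{A\in\cU}\in(\R^d)^{\cU}$, define
\[
  \varphi(y)=\inf_{u\in\R^d}\sum_{A\in\cU}p_A\psi_A(u+y_A).
\]
This function is convex, nonnegative, and finite near $0$, and
$\varphi(0)=R^*$. It therefore has a subgradient at $0$, which we write as
$(p_Aw_A)_{A\in\cU}$ with $w_A\in\R^d$. Adding a common vector to all the $y_A$
leaves $\varphi$ unchanged, so $\sum_Ap_Aw_A=0$. For every choice of points
$y_A\in\cC$, the subgradient inequality gives
\[
  \sum_{A\in\cU}p_A\bigl(\psi_A(y_A)-\langle w_A,y_A\rangle\bigr)\ge R^*.
\]
Hence each $c_A=\inf_{u\in\cC}(\psi_A(u)-\langle w_A,u\rangle)$ is finite, and
$\sum_Ap_Ac_A\ge R^*$. Put $e_A(u)=\psi_A(u)-\langle w_A,u\rangle-c_A\ge0$.
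Every distribution $q$ on $\cU$ with $\sum_Aq_Aw_A=0$ satisfies
\begin{equation}\label{eq:flat}
  q^\top\psi(u)=\sum_Aq_Ac_A+\sum_Aq_Ae_A(u)
  \qquad(u\in\cC).
\end{equation}
Let $(u_n)$ be a minimizing sequence for $p^\top\psi$. Passing to a
subsequence, assume that $\pred(u_n)=B_0$ for all $n$. Equation
\eqref{eq:flat} with $q=p$ shows that $e_A(u_n)\to0$ for every $A\in\cU$. The
sequence is therefore minimizing for every $q$ as above. If such a $q$ belongs
to $\cP$, calibration forces $B_0\in\opt(q)$.

\paragraph{Step 2: count dimensions.}
The space
\[
  Z=\Bigl\{z\in\R^{\cU}:\sum_Az_A=0,\ \sum_Az_Aw_A=0\Bigr\}
\]
has dimension at least $|\cU|-d-1$ and does not contain $p$. For $z\in Z$ and
small $t>0$, Step~1 shows that $B_0$ is optimal at $p$ and at $p\pm tz$. It
follows that $f_z(B)=f_z(B_0)$ for every $B\in\opt(p)$. The vectors
$S_{\cU,B}-S_{\cU,B_0}$ with $B\in\opt(p)$ are thus orthogonal to
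$Z\oplus\R p$, and their span has dimension at most $d$. Hence
$\rank(S_{\cU,\opt(p)})\le d+1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:balance}}

For a finite set $C$ and any sequence $(\alpha_i)$, counting pairs of subsets
that differ by one element gives
\begin{equation}\label{eq:shift}
  \sum_{I\subseteq C}|I|\,\alpha_{|I|}
  =\sum_{I\subseteq C}(|C|-|I|)\,\alpha_{|I|+1}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
Let $O=[s]\setminus[m]$. Fix a report $[m]\cup C$ with $C\subseteq O$, and put
$c=|C|$. Write an outcome in $\cU$ as $[m]\cup I\cup E$, where $I\subseteq C$
and $E\subseteq O\setminus C$, and put $i=|I|$ and $j=|E|$. Its weight is
$w_{i+j}$ and its score is $(m+i)/(m+c+j)$. For fixed $E$, the recurrence for
the weights and \eqref{eq:shift} give
\[
  \sum_{I\subseteq C}(m+i)w_{i+j}
  =\sum_{I\subseteq C}\bigl((m+i+j)+(c-i)\bigr)w_{i+j+1}
  =(m+c+j)\sum_{I\subseteq C}w_{i+j+1}.
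\]
Dividing by $m+c+j$ and summing over $E$ shows that
\[
  f_p([m]\cup C)
  =\frac{\sum_{D\subseteq O}w_{|D|+1}}{\sum_{D\subseteq O}w_{|D|}},
\]
which does not depend on $C$. All outcomes contain $[m]$, so replacing any
report $B$ by $B\cup[m]$ cannot lower its score. Hence $\cU\subseteq\opt(p)$.

In particular, both $[m]$ and $[s]$ are optimal. Since $|A|$ is not constant,
the Cauchy--Schwarz inequality gives
\[
  v(p)^2=f_p([m])\,f_p([s])
  =\E\frac m{|A|}\cdot\E\frac{|A|}s>\frac ms.\qedhere
\]
\end{proof}

\section{Proofs for the surrogate results}

\subsection{Proof of Theorem~\ref{thm:compress}}\label{app:compress}

\begin{proof}
Set
\[
  \eps=s^{-2},\qquad n=32(s+1)s^4,\qquad\tau=\ln(4N^{n+2}),\qquad
  \delta=\frac{\eps}{8(1+\sqrt{2\tau})}.
\]
Then $\tau=O(s^6)$ and $\delta^{-2}=O(s^{10})$.

\paragraph{Step 1: a short list of candidate families.}
Let $p\in\cP$, and let $\hat p$ be the empirical distribution of $n$
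independent samples from $p$. By Hoeffding's inequality, the probability that
$|f_{\hat p}(B)-f_p(B)|>\eps/8$ for some $B$ is at most
$2Ne^{-n\eps^2/32}<1$. Fix a sample for which this does not occur, and put
$\cT(p)=\opt_{3\eps/4}(\hat p)$. Since $|r_{\hat p}-r_p|\le\eps/4$,
\begin{equation}\label{eq:sandwich}
  \opt_{\eps/2}(p)\subseteq\cT(p)\subseteq\opt_\eps(p).
\end{equation}
The collection $\mathfrak T=\{\cT(p):p\in\cP\}$ has at most $N^n$ members,
because each is determined by a sample. Each has size at most $\nu$.

\paragraph{Step 2: correct the MinHash error.}
Take $\Phi:\cY\to\R^{d_0}$ from (R2), so that $d_0=O(s^{11})$. The residuals
$y_{A,B}=\Jac(A,B)-\langle\Phi(A),\Phi(B)\rangle$ have absolute value at most
$\delta$. Let $d_1=\lceil8\nu+4\tau\rceil$, which ensures
$\sqrt{d_1}\ge2\sqrt\nu+\sqrt{2\tau}$. Draw independent standard Gaussian
vectors $\xi_B\in\R^{d_1}$ for $B\in\cY$.

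Fix $\cT\in\mathfrak T$. By (R3), with probability at least $1-e^{-\tau}$, the
matrix with rows $(\xi_B)_{B\in\cT}$ has least singular value at least
$\sqrt\nu$. Condition on such rows. For each $A$, the system
\begin{equation}\label{eq:interpolate}
  \langle w,\xi_B\rangle=y_{A,B}\qquad(B\in\cT)
\end{equation}
has a minimum-norm solution $w_{A,\cT}$, and $\|w_{A,\cT}\|_2\le\delta$. The
vectors $\xi_B$ with $B\notin\cT$ are independent of these rows. Each of the
inequalities
\begin{equation}\label{eq:off}
  |\langle w_{A,\cT},\xi_B\rangle|\le\delta\sqrt{2\tau}
  \qquad(B\notin\cT)
\end{equation}
therefore fails with conditional probability at most $2e^{-\tau}$. The total
failure probability over all $\cT$, $A$ and $B$ is at most
$N^n(1+2N^2)e^{-\tau}<1$. Fix a realization for which \eqref{eq:interpolate}
and \eqref{eq:off} always hold.

\paragraph{Step 3: the surrogate and link.}
Let $d=d_0+d_1\le8\nu+O(s^{11})$ and $z_B=(\Phi(B),\xi_B)\in\R^d$, and let
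$\cC$ be the convex hull of the points $z_B$. Say that $\lambda\in\Delta_N$
\emph{represents} $u\in\cC$ if $u=\sum_B\lambda_Bz_B$. Define
\[
  \psi_A(u)=\min\Bigl\{\sum_B\lambda_BL_{A,B}:\lambda\text{ represents }u\Bigr\}.
\]
As the value of a linear program with right-hand side $u$, this function is
convex and polyhedral. Its values lie in $[0,1]$. Let $\pred(u)$ be the first
report, in a fixed order, that has weight at least $1/(d+1)$ in some
representation of $u$. Such a report exists by Carath\'eodory's theorem.
Neither $\psi$ nor $\pred$ depends on the particular $p\in\cP$.

\paragraph{Step 4: the regret transfer.}
Fix $p\in\cP$ and let $\cT=\cT(p)$. For
$u=(u',u'')\in\R^{d_0}\times\R^{d_1}$, define the affine functions
\[
  \ell_A(u)=1-\langle\Phi(A),u'\rangle-\langle w_{A,\cT},u''\rangle,
  \qquad
  h(u)=\sum_Ap_A\ell_A(u)-\bigl(1-v(p)\bigr).
\]
For $B\in\cT$, \eqref{eq:interpolate} gives $\ell_A(z_B)=L_{A,B}$. For
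$B\notin\cT$, the error is at most $\delta(1+\sqrt{2\tau})=\eps/8$ by
\eqref{eq:off}, while $r_p(B)>\eps/2$ by \eqref{eq:sandwich}. In both cases
$|\ell_A(z_B)-L_{A,B}|\le r_p(B)/4$. Averaging over $A\sim p$ gives
$h(z_B)\ge\frac34r_p(B)$, and consequently
\[
  L_{A,B}\ge\ell_A(z_B)-\tfrac13h(z_B)\qquad\text{for all }A,B.
\]
The right side is affine in $z_B$, so $\psi_A(u)\ge\ell_A(u)-h(u)/3$ on $\cC$.
For every $\lambda$ representing $u$, we obtain
\[
  p^\top\psi(u)-\bigl(1-v(p)\bigr)
  \ge\tfrac23h(u)
  \ge\tfrac12\sum_B\lambda_Br_p(B).
\]
For $B\in\opt(p)$, the representation $\delta_B$ shows that
$p^\top\psi(z_B)\le1-v(p)$. The minimum surrogate risk is therefore $1-v(p)$,
and the left side above is $r_\psi(p,u)$. Choosing $\lambda$ with
$\lambda_{\pred(u)}\ge1/(d+1)$ proves \eqref{eq:transfer}. Calibration follows
because $r_p$ takes finitely many values.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:square}}\label{app:square}

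\begin{proof}
Assume $h<s$, since otherwise the bound is trivial. The space
\[
  Z=\Bigl\{z\in\R^{\cY}:\sum_Az_A=0,\ \sum_Az_A\phi(A)=0\Bigr\}
\]
has dimension at least $N-d-1$. Let $B$ satisfy $h\le|B|<s$, and let
$C=B\cup\{j\}$ with $j\notin B$. We show that $f_z(B)=f_z(C)$ for all $z\in Z$.

We have $L_{B,C}=1/|C|$. Every $D\notin\{B,C\}$ satisfies $L_{C,D}>0$ and
\[
  L_{B,D}\ge\frac{|B\sd D|}{|B|+|B\sd D|}\ge\frac1{|C|}.
\]
Thus $p_0=\frac12(\delta_B+\delta_C)$ has $\opt(p_0)=\{B,C\}$ and
$v(p_0)=1-1/(2|C|)>\kappa$. Add to the uniform distribution on $\cY$ a multiple
of $\delta_B-\delta_C$, chosen so that the resulting vector $q$ has
$f_q(B)=f_q(C)$. For small $t>0$, the vector $p=(1-t)p_0+tq$ is a distribution
with full support, $\opt(p)=\{B,C\}$ and $v(p)>\kappa$.

For $z\in Z$ and small $t'>0$, the distributions $p$ and $p\pm t'z$ lie in
$\cP_\kappa$ and have the same surrogate minimizer $\sum_Ap_A\phi(A)$. By
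calibration they share an optimal report, which must be $B$ or $C$. This forces
$f_z(B)=f_z(C)$.

It follows that $f_z$ is constant on the sets of size at least $h$, so it is
determined by its values on the sets of size at most $h$. The map
$z\mapsto f_z$ is injective by (R1). Hence
$N-d-1\le\dim Z\le\binom s{\le h}$.
\end{proof}

\section{Proofs for sparse outcomes}

\subsection{Proof of Theorem~\ref{thm:sparse}}\label{app:sparse}

\begin{proof}
Let $\cU=\{A\in\cY:|A|\le k\}$. For the upper bound, map the outcomes in $\cU$
to affinely independent points of $\R^{|\cU|-1}$, map the other outcomes
arbitrarily, and use the square loss. Link each point to a report maximizing
$f_q$, where $q$ is its vector of barycentric coordinates. For $p\in\cS_k$,
small surrogate regret forces $q$ to be close to $p$, and every maximizer of
$f_q$ then lies in $\opt(p)$.

The comparison of the two bounds follows from
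$\binom s{\le k}\le2\binom{s-1}{\le k}$ and
$\binom{s-1}j=(1-j/s)\binom sj$. It remains to prove the lower bound.

\paragraph{Step 1: the witness.}
Put $a_{-1}=1$, $a_t=2^{-t}/(t+1)!$ for $0\le t<k$, and $a_t=0$ for $t\ge k$.
For $t\ge0$ define
\[
  w_t=(t+1)a_t,\qquad w'_t=a_{t-1}-w_t.
\]
These numbers are nonnegative. Moreover, $w_t>0$ exactly when $t<k$, and
$w'_t>0$ exactly when $1\le t\le k$. Let $O=[s]\setminus\{1\}$. For
$D\subseteq O$, give weight $w_{|D|}$ to the outcome $\{1\}\cup D$ and weight
$w'_{|D|}$ to the outcome $D$. The resulting vector $\omega$ has support
$\cU\setminus\{\varnothing\}$.

Fix $C\subseteq O$ and $E\subseteq O\setminus C$. Write $c=|C|$, $j=|E|$, and
$i=|I|$ for $I\subseteq C$. Against the report $\{1\}\cup C$, the outcomes
$\{1\}\cup I\cup E$ and $I\cup E$ both have union size $1+c+j$. By
\eqref{eq:shift}, their weighted intersection sizes sum to
\[
  \sum_{I\subseteq C}\bigl((1+i)w_{i+j}+iw'_{i+j}\bigr)
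  =\sum_{I\subseteq C}\bigl((1+i+j)a_{i+j}+ia_{i+j-1}\bigr)
  =(1+c+j)\sum_{I\subseteq C}a_{i+j}.
\]
Dividing by $1+c+j$ and summing over $E$ gives $f_\omega(\{1\}\cup C)=\mu$,
where $\mu=\sum_{D\subseteq O}a_{|D|}>0$.

If $C\ne\varnothing$, the same outcomes contribute
\[
  \frac1{1+c+j}\sum_{I\subseteq C}\Bigl(w_{i+j}-\frac{iw'_{i+j}}{c+j}\Bigr)
\]
to $f_\omega(\{1\}\cup C)-f_\omega(C)$. This is nonnegative, because
\[
  \sum_{I\subseteq C}iw'_{i+j}
  \le\sum_{I\subseteq C}ia_{i+j-1}
  =\sum_{I\subseteq C}(c-i)a_{i+j}
  \le c\sum_{I\subseteq C}w_{i+j}.
\]
Hence $f_\omega(C)\le\mu$. Let $p$ be the normalization of
$\omega+\mu\delta_\varnothing$. Its support is $\cU$, and $\opt(p)$ contains
the empty report and every report containing label $1$.

\paragraph{Step 2: the rank.}
For integers $0\le i<n$, we have
\[
  \frac i{n-i}=\sum_{t=1}^i\frac{i(i-1)\cdots(i-t+1)}{(n-1)(n-2)\cdots(n-t)}.
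\]
This follows by induction on $i$ from
$\frac i{n-i}=\frac i{n-1}\bigl(1+\frac{i-1}{(n-1)-(i-1)}\bigr)$.
Let $R(b)=b(b+1)\cdots(b+k-1)$. For an outcome of size $1\le a\le k$ and a
nonempty report, with $b=|B|$ and $i=|A\cap B|$, the case $n=a+b$ gives
\[
  R(b)\Jac(A,B)
  =\sum_{t=1}^a i(i-1)\cdots(i-t+1)\,
   \frac{R(b)}{(a+b-1)\cdots(a+b-t)}.
\]
The $t$ factors in each denominator are distinct factors of $R(b)$. Both $i$
and $b$ are linear in $\chi_B$. After cancellation, the right side is therefore
a polynomial of degree at most $k$ in $\chi_B$ that vanishes at $0$.

Let $\mathcal V$ be the space of functions on $\{0,1\}^s$ given by multilinear
polynomials of degree at most $k$ without constant term. Its dimension is
$|\cU|-1$. The $|\cU|-1$ functions $B\mapsto R(|B|)\Jac(A,B)$ with
$A\in\cU\setminus\{\varnothing\}$ lie in $\mathcal V$, and they are linearly
independent by (R1). They therefore span $\mathcal V$. Setting the first
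variable to one maps $\mathcal V$ onto the space of all multilinear polynomials
of degree at most $k$ in the other $s-1$ variables. Thus the submatrix of $S$
with rows in $\cU\setminus\{\varnothing\}$ and columns containing label $1$ has
rank $\binom{s-1}{\le k}$.

The empty outcome and empty report form a separate $1\times1$ block, so
$\rank(S_{\cU,\opt(p)})\ge\binom{s-1}{\le k}+1$. Every distribution on $\cU$
belongs to $\cS_k$, and Lemma~\ref{lem:local} gives the lower bound.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:joint}}\label{app:joint}

\begin{proof}
For the lower bound, put $m=\lceil\kappa^2k\rceil$ and assume $m<k$, since
otherwise there is nothing to prove. Apply Lemma~\ref{lem:balance} on the label
set $[k]$. Deleting labels outside $[k]$ from a report cannot lower its score,
so the same $2^{k-m}$ reports remain optimal on $[s]$. All nearby distributions
with the same support lie in $\cP_\kappa\cap\cS_k$. Lemma~\ref{lem:local} and
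(R1) give the bound $2^{k-m}-1$.

For the upper bound, by Theorem~\ref{thm:compress} it suffices to show that
$|\opt_{1/s^2}(p)|\le2^{6k/\kappa^2}$ for every $p\in\cP_\kappa\cap\cS_k$. This
is trivial if $s\le6/\kappa^2$. Otherwise, by Lemma~\ref{lem:sign}, every label
$j$ in a member of $\opt_{1/s^2}(p)$ satisfies
\[
  \pi_j\ge\frac12\Bigl(\kappa^2-\frac2{s^2}-\frac1s\Bigr)\ge\frac{\kappa^2}4.
\]
Since $\sum_j\pi_j=\E|A|\le k$, there are at most $4k/\kappa^2$ such labels,
and the required count follows.
\end{proof}

\end{document}
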